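# One Pass or Many: A Block-Size Threshold for Non-Smooth Coordinate Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

How many passes over the coordinates does it take to learn which of them matter? We study convex minimization over $b$ blocks of size $D$, when the block norms of the subgradient sum to at most $L$. Algorithms query exact block subgradients on a bounded domain and see no function values. Let $\kappa=LR/\epsilon$, where $R$ is the radius and $\epsilon$ the accuracy. Suppose that the objective depends on $k$ unknown blocks, with $\kappa\ge44$ and $\kappa^2\le k=b^{o(1)}$, and let $D=b^\gamma$. We find a sharp threshold at $\gamma=4$. Above it, every randomized algorithm needs $\Omega(\kappa^2)$ passes, so uniform sampling is optimal. Below it, $1+o(1)$ passes suffice, although coordinate descent needs $\Omega(\kappa^2)$ passes under every sampling rule. Without sparsity, the same conclusions hold for $\gamma>4$ and $\gamma<3$. All bounds count queries, not arithmetic.

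## 1. Introduction

A subgradient may be concentrated on a few blocks of coordinates, and those blocks may change as the iterate moves. A concrete case is the worst-group problem

$$\underset{\|x\|\le R}{\text{minimize}}\ \Big\{f(x):=\max_{j\le b}f_j(x_{[j]})\Big\},\tag{1}$$

with convex $L$-Lipschitz $f_j$. A method that could draw blocks in proportion to their current subgradient norms would reach accuracy $\epsilon$ in $O(\kappa^2)$ block updates, where $\kappa=LR/\epsilon$. The guarantee for uniform sampling is $O(b\kappa^2)$.

Namkoong, Sinha, Yadlowsky and Duchi (2017) learn sampling probabilities with a bandit algorithm, as an inexpensive substitute for the Gauss-Southwell rule (Nutini et al., 2015). They compete with the best *stationary* distribution. In their power-law example they report a learning cost of about $\epsilon^{-4/3}$ passes. Borsos et al. (2018) and Salehi et al. (2018) develop bandit sampling further. We ask whether any algorithm can compete with the best distribution *at each iterate*, and how many passes learning must cost.

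The answer depends on the block size $D$. Consider sparse problems, and give the algorithm one full subgradient for free. We show that it then needs $\min\{b,D^{1/4}\}$ further block queries, up to logarithms and polynomial factors in $\kappa$ and the sparsity. For small blocks this is a vanishing fraction of a pass. For large blocks we prove the tight bound $\Omega(b\kappa^2)$.

The closest lower bound that we know for adaptive coordinate selection is due to Acharya et al. (2021). It uses a noisy oracle with a Euclidean bound on the gradient. Recent coordinate lower bounds for exact oracles restrict the span or support of the iterates (Li and Grigas, 2026; Lobanov, 2026). For finite maxima and finite sums, Carmon et al. (2021) and Dorn (2026) force repeated passes by placing successive links of a chain at unknown indices. We borrow that device, along with the chain of Nemirovski and Yudin (1983) and the random directions of Woodworth and Srebro (2016).

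These ingredients do not suffice for block queries, because the derivative in one block depends on the variables in the others. An algorithm can therefore test many hidden blocks at once by watching a known block. Our lower bound confines this dependence to narrow, randomly placed windows, and our algorithm searches for those windows.

The algorithm also draws on earlier ideas. Wang et al. (2018) select variables successively when function values are available. Powell and Toint (1979) use the symmetry of mixed derivatives to estimate sparse Hessians. We use Gaussian smoothing (Duchi et al., 2012), monotone quadrature (Novak, 1992), tree search as in Goldreich and Levin (1989), and the resampling and binary search of junta testing (Blais, 2009).

Section 2 gives the lower bounds. Section 3 gives the algorithm, the threshold, and the consequences for the power-law example. Proofs are in Appendix A.

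## 2. Lower bounds for adaptive sampling

We minimize a convex $f:\mathbb R^d\to\mathbb R$ over the Euclidean ball $\mathcal B=\{\|x\|\le R\}$. There are $b\ge2$ blocks $x_{[j]}\in\mathbb R^D$, so $d=bD$.

**Notation and oracle** Write $\|x\|_{(1)}=\sum_j\|x_{[j]}\|$ and $\|x\|_{(\infty)}=\max_j\|x_{[j]}\|$. Fix a measurable selection $f'(x)\in\partial f(x)$. Queries are allowed in the product set $\mathcal X=\{\|x\|_{(\infty)}\le2R\}$. A *block query* $(x,j)$ returns $f'(x)_{[j]}$. A *full query* returns $f'(x)$ and can be simulated by $b$ block queries, which we call a *pass*. Algorithms use exact arithmetic and output $\widehat x\in\mathcal B$, with error $S(f,\widehat x)=\mathbb Ef(\widehat x)-\min_{\mathcal B}f$. We take $\kappa=LR/\epsilon\ge1$.

**Assumption 1.** *For all $x\in\mathbb R^d$, $\|f'(x)\|_{(1)}\le L$.*

Problem (1) satisfies this assumption. Under it, the subgradient method attains error $\epsilon$ with $O(b\kappa^2)$ block queries.

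We call $f$ *$k$-sparse* if $f$ and $f'$ depend on at most $k$ blocks, which we call relevant. The algorithm is not told which blocks these are.

A *sampling method* makes only block queries, and its query points and output vanish on every block that has not yet returned a nonzero answer. This is the zero-respecting condition of Carmon et al. (2020). It covers coordinate descent from the origin with any adaptive probabilities and stepsizes.

### 2.1. Arbitrary algorithms

**Theorem 1.** *Let $K\ge1$ and $2\le m\le b$ be integers, and let*
$$D\ge2^{16}K^6m^4\log(16K^2m).$$
*Consider any randomized algorithm that makes at most $K/4$ full queries and at most $Km/256$ block queries. There is a $K$-sparse $f$ satisfying Assumption 1 for which*
$$S(f,\widehat x)\ge\frac{3LR}{64\sqrt K}.\tag{2}$$
*If $K\ge b$, this also holds with $\mathcal B$ replaced by the product set $\{\|x\|_{(\infty)}\le R\sqrt{3/b}\}$.*

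The proof is in Section A.2. Take $m=b$ and $T\ge b^2$. For large enough $D$, the error after $T$ block queries is $\Omega(LR\sqrt{b/T})$, on a product domain of diameter $O(R)$.

This limits improvements to Theorem 3 of Namkoong et al. Suppose that its minimum over $p$ were taken separately at each iterate, with $p_{\min}=1/(2b)$. Its leading term would then be $O(LR/\sqrt T)$, and its remainder is $o(T^{-1/2})$ uniformly in $D$. No algorithm satisfies that stronger bound.

### 2.2. Sampling methods

For sampling methods the block size plays no role.

**Proposition 2.** *Let $D\ge1$ and $1\le K\le b/2$. For every sampling method making at most $Kb/256$ queries, (2) holds for some $K$-sparse $f$ satisfying Assumption 1.*

### 2.3. A maximum with hidden kinks

The usual hard function is $\max_t(\langle v_t,x\rangle-c_t)$, with each $v_t$ in a random block. The position of the kink between a known piece and the next piece depends on the hidden block, and bisection locates that kink cheaply. We therefore modify the maximum.

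Set $L=R=1$ and
$$\mu=\frac1{8K^{3/2}},\qquad r=\frac1{2m},\qquad \eta=\frac{\mu r^2}{2K}\le\frac{\mu}{32}.$$
For $\tau\in[1/4,3/4]$, define a staircase approximation to the diagonal,
$$\Gamma_\tau=\{(w,\beta)\in[0,1]\times\tfrac1K\mathbb Z:\ K\beta\le Kw+\tau\le K\beta+1\},$$
and let
$$\Psi_\tau(u,y)=\max_{(w,\beta)\in\Gamma_\tau}\Big\{(1-w)u-\frac\mu2w^2+\beta y\Big\}.\tag{3}$$
This function is convex and nondecreasing in $u$. Let $w^0(u)$ be the projection of $-u/\mu$ onto $[0,1]$.

**Lemma 1.** *On $\Gamma_\tau$ we have $0\le\beta\le4w$ and $|\beta-w|\le3/(4K)$. If $|y|\le\eta$, then:*

1. *$\Psi_\tau(u,y)\ge-\mu/2-\eta$.*
2. *If $u\ge\mu/4$, the only maximizer in (3) is $(0,0)$.*
3. *If $\operatorname{dist}(Kw^0(u)+\tau,\mathbb Z)>r$, every maximizer has $w=w^0(u)$.*

By part 3, outside narrow windows the derivative in $u$ is exactly independent of both $y$ and $\tau$. It thus gives bisection no indication of where the windows are. For fixed $K$, a hidden direction in $\mathbb R^D$ produces $|y|\approx D^{-1/2}$, and the windows have width about $\sqrt{|y|}$. This is the source of the exponent $1/4$.

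## 3. One pass for small blocks

In this section $f$ is $L$-Lipschitz for a norm $|\cdot|$, and we allow two choices:

- $|\cdot|=\|\cdot\|_{(\infty)}$, as under Assumption 1, with $W=\sqrt D+\sqrt{2\log b}$;
- $|\cdot|=\|\cdot\|$, with $W=\sqrt d$.

In both cases $\|f'\|\le L$, and $\mathbb E\|Z\|_{(\infty)}\le\mathbb E|Z|\le W$ for $Z\sim N(0,I_d)$.

### 3.1. Descent with screening

Rescale so that $L=R=1$. Given $\Lambda\ge1$ and a sufficiently small absolute constant $c$, put
$$\theta=c\epsilon/\Lambda,\qquad\sigma=\theta/W,\qquad h=\theta^2\sigma,\qquad N=\lceil\theta^{-2}\rceil.$$
Draw an anchor $a\sim N(0,\sigma^2I_d)$ and define $F(x)=\mathbb E_Zf(a+x+hZ)$.

A call $\mathrm{Screen}(x,A)$ takes a point $x\in\mathcal B$ supported on a set $A$ of blocks and returns $A'\supseteq A$. It *succeeds* if
$$\|(\nabla F(x)-\nabla F(0))_{[j]}\|\le\theta\quad\text{for all }j\notin A'.\tag{4}$$

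> **Algorithm 1** One-Pass Descent
>
> Draw $a$ and independent standard Gaussian vectors $Z^0,\dots,Z^N$.
>
> Make one full query, $g=f'(a+hZ^0)$. Set $A_0=\{j:\|g_{[j]}\|>\theta\}$ and $x^1=0$.
>
> For $t=1,\dots,N$:
> 1. Set $A_t=\mathrm{Screen}(x^t,A_{t-1})$.
> 2. Let $g^t$ equal $f'(a+x^t+hZ^t)$ on the blocks in $A_t$, and zero elsewhere.
> 3. Let $x^{t+1}$ be the projection of $x^t-g^t/\sqrt N$ onto $\mathcal B$.
>
> Return $\widehat x=\frac1N\sum_tx^t$. If any query would leave $\mathcal X$, stop and return $0$.

### 3.2. Efficient screening

Define $\phi_z(s)=\langle f'(a+sx+hz),x\rangle$. This function is nondecreasing in $s$ and takes values in $[-1,1]$. Evaluating it requires only the blocks in $A$. Moreover,
$$\Delta(z):=\frac{f(a+x+hz)-f(a+hz)}h=\frac1h\int_0^1\phi_z(s)\,ds,\qquad\mathbb E\nabla\Delta(Z)=\nabla F(x)-\nabla F(0).\tag{5}$$
A block that violates (4) is therefore an influential variable of $\Delta$, and we can estimate $\Delta$ without querying that block.

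**Proposition 3.** *Screening can be implemented so that each call succeeds with conditional probability at least $1-\theta$, and Algorithm 1 makes*

- *(a) $O(\theta^{-15}W^{2/3}\log^2b)$ block queries in general;*
- *(b) $O(k^2\theta^{-9}W^{1/2}\log^2(bW))$ block queries if $f$ is $k$-sparse, for a given $k\le b$.*

*In both cases it draws at most $(bW/\theta)^{O(1)}$ Gaussian vectors.*

**Theorem 4.** *With either implementation, Algorithm 1 satisfies $\mathbb Ef(\widehat x)\le f(x^*)+\epsilon$ for every $x^*\in\mathcal B$ with $\|x^*\|_{(1)}\le\Lambda R$.*

*In particular, under Assumption 1, error $S(f,\widehat x)\le\epsilon$ is attainable with one full query and $\widetilde O(\kappa^{30}D^{1/3})$ block queries. For $k$-sparse $f$, one full query and $\widetilde O(k^2\kappa^{18}D^{1/4})$ block queries suffice.*

Here $\widetilde O$ hides powers of $\log(bD)$. We have not optimized the powers of $\kappa$. The query points are dense, and we claim no improvement in running time.

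### 3.3. The threshold

Let $Q$ be the smallest budget of block queries that guarantees $S(f,\widehat x)\le\epsilon$ for all $k$-sparse $f$ satisfying Assumption 1. Let $Q_1$ be the same quantity when one full query is free.

**Corollary 5.** *Fix $\gamma>0$. Let $b\to\infty$ with $D=\lceil b^\gamma\rceil$, $\kappa\ge44$ and $\kappa^2\le k=b^{o(1)}$. Then*
$$Q_1=b^{\min\{1,\gamma/4\}+o(1)},$$
*and*
$$(1-\kappa^{-1})\,b\le Q\le(1+o(1))\,b\quad\text{if }\gamma<4,\qquad Q=\Theta(b\kappa^2)\quad\text{if }\gamma>4.$$
*Sampling methods need $\Omega(b\kappa^2)$ queries for every $\gamma$. Without sparsity, the two statements about $Q$ hold for $\gamma<3$ and $\gamma>4$, respectively.*

We leave the range $3\le\gamma\le4$ open for objectives that are not sparse.

### 3.4. Example

We pose the power-law model of Namkoong et al. on the unit ball. Let $D=1$, fix $\alpha>1$, and suppose that $|f'(x)_j|\le j^{-\alpha/2}$ for all $x$, after an unknown permutation of the coordinates.

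For $\epsilon\le1/22$, apply Proposition 2 with $K=\lfloor(22\epsilon)^{-2/(\alpha+1)}\rfloor$ and $L=K^{-\alpha/2}$. The hard function obeys the power law. When $d\ge2K$, sampling methods therefore need $\Omega(d\epsilon^{-2/(\alpha+1)})$ queries.

For the upper bound, note that $f$ is $O_\alpha(1)$-Lipschitz in the Euclidean norm. Keep only the first $k=O_\alpha(\epsilon^{-2/(\alpha-1)})$ coordinates of a minimizer, in the unknown order. This raises $f$ by at most $(\sum_{j>k}j^{-\alpha})^{1/2}\le\epsilon/2$. Theorem 4 and Proposition 3(a), with $\Lambda=\sqrt k$ and $W=\sqrt d$, then give a total of
$$d+O_\alpha\big(\epsilon^{-15\alpha/(\alpha-1)}d^{1/3}\log^2d\big)$$
queries.

| Method | Passes |
|---|---|
| Bandit sampling, as reported by Namkoong et al. for a product domain | $O(\epsilon^{-4/3}\log^{5/3}d)$ |
| Any sampling method, on the ball | $\Omega(\epsilon^{-2/(\alpha+1)})$ |
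| Algorithm 1, on the ball | $1+o(1)$ |

*Table 1.* Passes in the power-law model, for fixed $\alpha>1$ and $\epsilon\le1/22$, as $d\to\infty$.

## A. Proofs

Throughout, $L=R=1$. We use three standard inequalities. For an $\ell$-Lipschitz function $q$ and a standard Gaussian $Z$,
$$\operatorname{Var}q(Z)\le\mathbb E\|\nabla q(Z)\|^2,\qquad\mathbb P(q(Z)-\mathbb Eq(Z)>u)\le e^{-u^2/(2\ell^2)}.$$
These are the Gaussian Poincaré and concentration inequalities. For $v$ uniform on the unit sphere of $\mathbb R^n$, $\mathbb P(|v_1|>u)\le2e^{-nu^2/2}$.

### A.1. Proof of Lemma 1

On $\Gamma_\tau$, $K(\beta-w)\in[\tau-1,\tau]\subseteq[-3/4,3/4]$. Since $K\beta$ is an integer, $\beta\ge0$. If $\beta>0$, then $Kw\ge1/4$, so $\beta\le w+3/(4K)\le4w$.

Part 1 follows from $(1,1)\in\Gamma_\tau$. For part 2, the point $(0,0)$ has value $u$. Every other point has $w>0$ and value at most $u-w\mu/4+4w\eta<u$.

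For part 3, let $\ell(w)=(1-w)u-\mu w^2/2$. Its maximizer on $[0,1]$ is $w^0=w^0(u)$, and
$$\ell(w)\le\ell(w^0)-\tfrac\mu2(w-w^0)^2.$$
Let $\beta^0=\lfloor Kw^0+\tau\rfloor/K$, and compare $(w^0,\beta^0)$ with another point $(w,\beta)\in\Gamma_\tau$. If $\beta=\beta^0$, that point is strictly worse. Otherwise $i=K|\beta-\beta^0|\ge1$, and the distance condition gives $K|w-w^0|>i-1+r\ge ir$. The loss in $\ell$ then exceeds $\mu i^2r^2/(2K^2)=i^2\eta/K$, while the gain in $\beta y$ is at most $i\eta/K$. ∎

### A.2. Proof of Theorem 1

**The function.** Choose $K$ disjoint groups of $n=\lfloor D/K\rfloor$ coordinates in each block. For $t=1,\dots,K$, draw $\omega_t=(j_t,v_t,\tau_t)$ as follows:

- $j_t$ is uniform among the blocks that do not occur among the preceding $\lfloor b/2\rfloor$ indices;
- $v_t$ is a uniform unit vector in the $t$th group of block $j_t$;
- $\tau_t$ is independent and uniform on $[1/4,3/4]$.

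The $v_t$ are orthonormal. Given $\omega_1,\dots,\omega_{t-1}$, each value of $j_t$ has probability at most $2/b$. Define
$$H_0=-1,\qquad H_t(x)=\Psi_{\tau_t}\big(H_{t-1}(x),\langle v_t,x\rangle\big)+\mu,\qquad f=\tfrac12H_K.$$
These functions are convex. Let $(w_t,\beta_t)$ be the lexicographically first maximizer at level $t$. The recursion
$$H_0'=0,\qquad H_t'=(1-w_t)H_{t-1}'+\beta_tv_t\tag{6}$$
defines subgradients, and we take $f'=H_K'/2$. By Lemma 1,
$$\|H_t'\|_{(1)}\le\max\{1,\|H_{t-1}'\|_{(1)}\}+\tfrac3{4K}.$$
Hence $\|H_K'\|_{(1)}\le7/4$, and Assumption 1 holds. By construction $f$ is $K$-sparse.

Let $\rho=K^{-1/2}$ and $x^*=-\rho\sum_tv_t\in\mathcal B$. Since $\beta\ge w-3/(4K)$,
$$\Psi_\tau(u,-\rho)\le\max\{u,-\rho\}+\tfrac{3\rho}{4K}.$$
Induction gives $H_K(x^*)\le-\rho+3\rho/4+K\mu=-\rho/8$, so $f(x^*)\le-\rho/16$.

Each block occurs at most $\lceil2K/b\rceil$ times among the $j_t$. For $K\ge b$, the point $x^*$ thus also lies in the stated product set. The rest of the proof applies to either feasible set.

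**A simulated run.** Fix the algorithm's random seed. We may assume that it respects its budgets and domains whatever answers it receives. We simulate it in stages, starting with stage 1. In stage $t\le K$, call a block query $(x,j)$ a *hit* if
$$j=j_t\quad\text{or}\quad\operatorname{dist}\big(Kw^0(H_{t-1}(x))+\tau_t,\mathbb Z\big)\le r.$$
Answer a hit or a full query using $H_t'(x)/2$, and then move to stage $t+1$. Answer any other query by
$$\tfrac12\big(1-w^0(H_{t-1}(x))\big)H_{t-1}'(x)_{[j]}.\tag{7}$$
In stage $K+1$, give the true answers.

Let $\mathcal G$ be the event that every point $x$ queried or output in a stage $t\le K$ satisfies $|\langle v_s,x\rangle|\le\eta$ for all $s\ge t$. On $\mathcal G$, part 1 of Lemma 1 gives $H_t(x)\ge\mu/4$ at each such point. Applying part 2 at each later level gives
$$f(x)>0,\qquad f'(x)=H_t'(x)/2.\tag{8}$$
For a query that is not a hit, part 3 and (6) show that (7) is the true answer. The simulated and true runs therefore coincide on $\mathcal G$.

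**Independence.** Define the *$s$-frozen run* by following the simulation until stage $s$ begins. From then on, answer every block query by (7) with $t=s$, and halt at the next full query or at the output.

This run depends only on $\omega_1,\dots,\omega_{s-1}$. It has at most $Km/256+K/4+1\le Km$ points. They include every point that the simulation produces in stages $1,\dots,s$.

All blocks of these points have norm at most 2. Also $\eta^{-2}=2^{12}K^5m^4$ and $n\ge D/(2K)$, so $n\eta^2/8\ge\log(16K^2m)$. A union bound over $s$ and the points gives
$$\mathbb P(\mathcal G^c)\le2K^2m\,e^{-n\eta^2/8}\le1/8.$$

**Progress.** Condition on $\omega_1,\dots,\omega_{s-1}$. Each stage-$s$ block query of the $s$-frozen run meets the definition of a hit with probability at most $2/b+4r\le4/m$.

Call a stage *short* if it ends with a hit among its first $m/64$ block queries. The simulation agrees with the $s$-frozen run until stage $s$ ends, so each stage is short with probability at most $1/16$. By Markov's inequality, with probability at least $7/8$ fewer than $K/2$ stages are short.

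Suppose that this event holds and all $K$ stages finish. At most $K/4$ of them end with a full query. More than $K/4$ stages must then each use more than $m/64$ block queries, which exceeds the budget.

Thus, with probability at least $3/4$, $\mathcal G$ holds and the output occurs in a stage $t\le K$. By (8), its error is then at least $\rho/16$. The error is always nonnegative, so its mean over $f$ and the seed is at least $3\rho/64$. Some fixed $f$ attains this bound. ∎

### A.3. Proof of Proposition 2

Use the same construction with $m=b$, but let $v_t$ be the first coordinate vector of block $j_t$. The $j_t$ are distinct because $K\le b/2$, so the $v_t$ remain orthonormal.

Suppose that the simulated and true runs have agreed so far, and that the current stage is $t$. Every nonzero answer has come from one of $j_1,\dots,j_{t-1}$. The next point therefore has $\langle v_s,x\rangle=0$ for all $s\ge t$, and the next answers agree as well. By induction $\mathcal G$ always holds. The progress argument is unchanged. ∎

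### A.4. Proof of Proposition 3

Condition on $a$ and on the history before a call. For a set $J$ of blocks, let $Z$ be standard Gaussian, and obtain $Z'$ by resampling its blocks in $J$. Put
$$Y=\Delta(Z)-\Delta(Z'),\qquad I(J)=\tfrac12\mathbb EY^2.$$

**Lemma 2.** *We have $I(J)\ge\sum_{j\in J}\|(\nabla F(x)-\nabla F(0))_{[j]}\|^2$ and $\mathbb EY^4\le2^{10}$. For disjoint sets $J_i$, $\sum_iI(J_i)\le4$.*

**Proof of Lemma** The function $\Delta$ is 2-Lipschitz, and $I(J)=\mathbb E\operatorname{Var}(\Delta(Z)\mid Z_{J^c})$. Bessel's and Jensen's inequalities give $I(J)\ge\|\mathbb E[Z_J\Delta(Z)]\|^2$. Gaussian integration by parts and (5) then yield the first claim.

Poincaré's inequality gives $I(J)\le\mathbb E\|\nabla_J\Delta(Z)\|^2$, which yields the last claim.

Given $Z_{J^c}$, the variable $Y$ is a centered $2\sqrt2$-Lipschitz function of $(Z_J,Z'_J)$. Hence $\mathbb EY^4\le\int_0^\infty8u^3e^{-u^2/16}du=2^{10}$. □

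The next rate is due to Novak (1992). We include a short proof.

**Lemma 3.** *Let $\phi:[0,1]\to[-1,1]$ be nondecreasing and $M\ge1$. One can estimate $\int_0^1\phi$ with mean squared error at most $2M^{-3}$ using $O(M)$ evaluations.*

**Proof of Lemma** Starting from $[0,1]$, bisect an interval $[s,s']$ whenever $(s'-s)(\phi(s')-\phi(s))>M^{-2}$. At depth $i$, at most $\min\{2^i,2M^22^{-i}\}$ intervals are split. These bounds sum to at most $6M$, so there are at most $7M$ final intervals.

Estimate the integral on each final interval using one independent uniform point. Each estimate is unbiased and has range at most $M^{-2}$. The total variance is at most $7M\cdot M^{-4}/4$. □

Finding a disagreement between two monotone functions is cheaper than integrating them.

**Lemma 4.** *Let $\phi,\psi:[0,1]\to[-1,1]$ be nondecreasing and $0<\zeta\le1/2$. There is a test with $O(\log(1/\zeta))$ evaluations that, whenever $\int_0^1|\phi-\psi|>\zeta$, finds $s$ with $\phi(s)\ne\psi(s)$ with probability at least $\sqrt\zeta/2$.*

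**Proof of Lemma** Let $U=\{s:\phi(s)\ne\psi(s)\}$. For $\lambda\in[-1,1]$, let $E_\lambda\subseteq U$ be the interval on which exactly one of the two functions exceeds $\lambda$. Let $V=\{\lambda:|E_\lambda|>\zeta/4\}$. By Fubini's theorem,
$$\zeta<\int_{-1}^1|E_\lambda|\,d\lambda\le|U||V|+\zeta/2.$$
Thus $\max\{|U|,|V|/2\}\ge\sqrt\zeta/2$.

First compare the functions at a uniform point, which succeeds with probability $|U|$. Then draw $\lambda$ uniformly from $[-1,1]$. Use bisection to locate $|\{s:\phi(s)\le\lambda\}|$ in an interval of length at most $\zeta/4$, and evaluate $\psi$ at every bisection point. If all values agree, the same interval contains $|\{s:\psi(s)\le\lambda\}|$, so $\lambda\notin V$. This second step succeeds with probability at least $|V|/2$. □

**Part (a).** To estimate $\sqrt{I(J)}$, take $n=O(\theta^{-4})$ independent copies $Y_i$ and let $s^2=\frac1{2n}\sum_iY_i^2$. By Lemma 2 and Chebyshev's inequality, $|s^2-I(J)|\le\theta^2/64$ with probability at least $7/8$. In that case $|s-\sqrt{I(J)}|\le\theta/8$.

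Compute approximations $\widehat Y_i$ from (5) and Lemma 3, with
$$M=O((h\theta)^{-2/3})=O(\theta^{-8/3}W^{2/3}).$$
Define $\widehat s$ from them in the same way. Then $|\widehat s-s|^2\le\frac1{2n}\sum_i(\widehat Y_i-Y_i)^2$, whose mean is at most $4M^{-3}h^{-2}$. By Markov's inequality, $|\widehat s-s|\le\theta/8$ with probability at least $7/8$. So $\widehat s$ is within $\theta/4$ of $\sqrt{I(J)}$ with probability at least $3/4$. We use the median of $O(\log(b/\theta))$ repetitions.

Arrange the blocks as the leaves of a balanced binary tree. Starting at the root, flag a node if its estimate exceeds $\theta/2$, and then test its children. If more than $64\theta^{-2}$ nodes are flagged at one depth, return $A$. Otherwise add the flagged leaves to $A$.

There are $O(\theta^{-2}\log b)$ tests, so with probability at least $1-\theta$ all estimates are accurate to $\theta/4$. On this event every flagged node has $I(J)>\theta^2/16$, and Lemma 2 rules out the early return. Every node containing a block with drift $\|(\nabla F(x)-\nabla F(0))_{[j]}\|>\theta$ is flagged. Hence (4) holds.

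We have $|A_0|\le\theta^{-2}$, and each call adds $O(\theta^{-2})$ blocks. Thus $|A_N|=O(\theta^{-4})$. The number of block queries, including those for the descent steps, is
$$O\big(N\cdot\theta^{-2}\log b\cdot\log(b/\theta)\cdot nM\cdot\theta^{-4}\big)=O(\theta^{-15}W^{2/3}\log^2b).$$

**Part (b).** All blocks in $A_0$ are relevant. A *trial* takes $J$ to be the complement of the current set $A$, draws $Z,Z'$, and applies Lemma 4 to $\phi_Z,\phi_{Z'}$ with $\zeta=h\theta=\theta^4/W$.

Suppose that the trial finds a disagreement at $s$. Consider the sequence that changes $Z$ into $Z'$ one block at a time. Binary search finds two consecutive vectors $z$ with different values of $\phi_z(s)$. The block in which they differ is relevant and lies outside $A$, and we add it to $A$.

If (4) fails for the current set, then $I(J)>\theta^2$. Lemma 2 and the Paley-Zygmund inequality give
$$\mathbb P(|Y|>\theta)\ge\frac{(\mathbb EY^2)^2}{4\,\mathbb EY^4}\ge2^{-10}\theta^4.$$
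When $|Y|>\theta$, (5) gives $\int|\phi_Z-\phi_{Z'}|>\zeta$. A trial therefore adds a block with probability at least $p_0=2^{-11}\theta^6W^{-1/2}$.

End the call after $n_0=\lceil p_0^{-1}\log((k+1)/\theta)\rceil$ consecutive trials add nothing. A call passes through at most $k+1$ sets, so it fails with probability at most $\theta$.

Over the whole algorithm there are at most $(N+k)n_0$ trials, each costing $O(k\log(W/\theta))$ queries. There are at most $k$ binary searches, each costing $O(k\log b)$. The descent steps cost at most $Nk$. Summing gives (b). In both parts, the bound on the number of Gaussian vectors follows from these counts. ∎

### A.5. Proof of Theorem 4

The single full query need not approximate $\nabla F(0)$ in norm. It does approximate it in each fixed direction, and that is enough.

**Lemma 5.** *For every fixed unit vector $v$, $\mathbb E|\langle g-\nabla F(0),v\rangle|\le4\theta$.*

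**Proof of Lemma** Let $X=a+hZ^0$ and $\delta=\theta\sigma$, and define
$$\psi(x)=\langle f'(x),v\rangle,\qquad q(x)=\frac{f(x+\delta v)-f(x)}\delta.$$
Convexity gives $\psi(x)\le q(x)\le\psi(x+\delta v)$. By Pinsker's inequality, the laws of $X$ and $X+\delta v$ are within total variation distance $\delta/(2\sigma)$. Since $|\psi|\le1$,
$$\mathbb E|q(X)-\psi(X)|\le\mathbb E\psi(X+\delta v)-\mathbb E\psi(X)\le\theta.$$
The function $q$ is $(2/\delta)$-Lipschitz. Poincaré's inequality, applied conditionally on $a$, gives
$$\mathbb E\big|q(X)-\mathbb E[q(X)\mid a]\big|\le2h/\delta=2\theta.$$
Finally, $\psi(X)=\langle g,v\rangle$ and $\mathbb E[\psi(X)\mid a]=\langle\nabla F(0),v\rangle$. The triangle and Jensen inequalities bound their expected distance by $\theta+2\theta+\theta$. □

First analyze the algorithm without the rule that stops it outside $\mathcal X$. Since $\|g^t\|\le1$ and $\|x^*\|\le1$, the projected subgradient inequality gives
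$$\sum_{t=1}^N\langle g^t,x^t-x^*\rangle\le\sqrt N.$$
The point $x^t$ is supported on $A_t$. Given the history through the $t$th screening call, the mean of $g^t$ is the restriction of $\nabla F(x^t)$ to $A_t$. By convexity,
$$\mathbb E[F(x^t)-F(x^*)]\le\mathbb E\langle g^t,x^t-x^*\rangle+\mathbb E\Big|\sum_{j\notin A_t}\langle\nabla F(x^t)_{[j]},x^*_{[j]}\rangle\Big|.$$
The last absolute value never exceeds 1. When screening succeeds, (4) and the definition of $A_0$ bound it by
$$2\theta\Lambda+\sum_{j=1}^b\big|\langle(\nabla F(0)-g)_{[j]},x^*_{[j]}\rangle\big|.$$
Apply Lemma 5 to each block of $x^*$ and account for failed calls. The expected absolute value is then at most $6\theta\Lambda+\theta$.

Also $|F(x)-f(x)|\le|a|+hW$ for all $x$, and $\mathbb E|a|+hW\le2\theta$. Averaging over $t$ gives
$$\mathbb Ef(\widehat x)-f(x^*)\le6\theta\Lambda+6\theta.$$

Now restore the stopping rule. Every query point has the form $a+sx+hz$, where $\|sx\|\le1$ and each block of $z$ comes from one of the Gaussian vectors drawn. Markov's inequality gives $\mathbb P(\|a\|_{(\infty)}>1/2)\le2\theta$. For each Gaussian vector, concentration gives
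$$\mathbb P(h\|Z\|_{(\infty)}>1/2)\le\exp(-W^2\theta^{-6}/32).$$
There are $(bW/\theta)^{O(1)}$ such vectors, and $W^2\ge2\log b$. For small enough $c$, the union of these events has probability at most $\theta$. Returning $0$ changes the objective by at most 1. The total error is thus at most $6\theta\Lambda+9\theta\le15c\epsilon\le\epsilon$.

Under Assumption 1, take a minimizer and set to zero its blocks of norm at most $\epsilon/2$. This raises $f$ by at most $\epsilon/2$ and leaves $\|x^*\|_{(1)}\le2/\epsilon$. Use accuracy $\epsilon/2$ and $\Lambda=2\kappa$. Then $\theta^{-1}=O(\kappa^2)$, and Proposition 3 gives the stated counts. ∎

### A.6. Proof of Corollary 5

The upper bounds follow from Theorem 4 and the subgradient method.

For the lower bounds take $K=\lfloor(\kappa/22)^2\rfloor$. Then $4\le K\le k$, and the right side of (2) exceeds $\epsilon$. Theorem 1 applies with some $m=b^{\min\{1,\gamma/4\}-o(1)}$, and with $m=b$ when $\gamma>4$. It permits one full query because $K\ge4$. Proposition 2 gives the claim about sampling methods.

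It remains to show $Q\ge(1-\kappa^{-1})b$. Let $f(x)$ be a uniformly random sign times the first coordinate of a uniformly random block. An algorithm with $T$ block queries misses this block with probability at least $1-T/b$. On that event its output is independent of the sign, and its expected error is 1. Hence $\epsilon\ge1-T/b$. ∎
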